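# Unfolding sphere size distributions below the resolution limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Wicksell's corpuscle problem when section profiles smaller than a resolution limit are not recorded. In the usual Poisson model the data then say nothing about the spheres below the limit. We show that this changes when the spheres cannot overlap, because the unseen spheres affect the positions of the visible ones. Suppose that the radii are bounded, that some spheres are visible, and that the type of model is known. Then the visible profiles determine the number density and the whole size distribution, with no parametric or smoothness assumption. This holds in Matérn's two hard-core models at every intensity, and for equilibrium (Gibbs) hard spheres of sufficiently small density. For such dilute equilibrium systems with an $s$-Hölder radius density, we construct an estimator whose $L^2$ error from one section of area $n$ is $O(n^{-s/(2s+9)})$. We prove that this rate is minimax when $s>5/2$.

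*Key words and phrases:* Cluster expansion, corpuscle problem, depletion, Gibbs process, identifiability, Matérn process, minimax rate, nonlinear inverse problem, truncation.

*AMS subject classifications:* Primary 62G07; secondary 60D05, 62M30, 82B21.

RUNNING HEAD: Unfolding below the resolution limit.

## 1 Introduction

A stationary system of balls in $\mathbb R^3$ is cut by a plane, and the distribution $F_3$ of the radii is to be found from the discs, or profiles, in the section. This is the corpuscle problem of Wicksell (1925). Let $N_V$ be the mean number of balls per unit volume, let $T$ be the upper end of the support of $F_3$, and put $\rho=N_VF_3$. The mean number per unit area of profiles with radius greater than $t$ is

$$2\int_t^T\sqrt{r^2-t^2}\,\rho(dr).\tag{1}$$

In practice a profile is recorded only if its radius exceeds a resolution limit $a>0$. We call such profiles *visible*. For $t\ge a$, expression (1) involves only the restriction of $\rho$ to $(a,T]$. It gives neither the lower part of the distribution nor the constant $N_V$ needed to normalize the upper part.

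The inversion of (1) has a well developed theory. Kernel and wavelet methods estimate a density of smoothness $s$ at the rate $n^{-s/(2s+2)}$ from $n$ profiles (Hall and Smith (1988), Antoniadis et al. (2001)). For the distribution function see Groeneboom and Jongbloed (1995), Golubev and Levit (1998) and Gili et al. (2023). Heinrich (2007) allows dependent centres, and van der Jagt et al. (2024) treat other convex shapes. All these methods use only the sizes of the profiles, so they cannot reach below $a$. Corrections for truncation (see Cruz-Orive (1983)) either confine themselves to the larger spheres or rely on extrapolation. Antoniadis et al. (2001) meet the difficulty in their electron microscopy example. They set the density to zero below the limit, and point out that this is false for their material.

In the Poisson model nothing better is possible, since the small balls are independent of the large ones. Solid particles, however, exclude one another. Two large balls that lie close together exclude the small ones from less volume than two distant ones do, and close pairs are therefore favoured. This is the depletion effect of Asakura and Oosawa (1958). A ball of radius $r$ acts directly on gaps narrower than $2r$, so different sizes leave different traces.

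In this paper we show that these traces survive sectioning and can be inverted. For bounded radii with $T>a$, the whole of $\rho$ is identifiable in each of Matérn's hard-core models at every intensity. It is also identifiable for equilibrium hard spheres when $N_VT^3$ is below an absolute constant. In the latter case the minimax rate over Hölder classes of order $s>5/2$ is $n^{-s/(2s+9)}$. The density stays fixed as the section grows, so all many-body interactions have to be controlled.

The closest earlier work concerns separate parts of this chain. Hanisch and Stoyan (1981) relate second-order properties of sphere centres to those of profile centres. The forward formulae for Matérn's models are in Stoyan and Stoyan (1985), Månsson and Rudemo (2002) and Teichmann et al. (2013). Depletion by polydisperse spheres was computed by Goulding and Hansen (2001), and Royall et al. (2007) extracted effective interactions from observed pair correlations. Our linearized equation resembles a classical inversion in small-angle scattering (Letcher and Schmidt (1966)). To our knowledge, no nonparametric identifiability result or rate of convergence was available for spheres that are never seen.

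Section 2 describes the models and reduces the section data to a function of the gap between large balls. Section 3 contains the three main theorems. Section 4 gives an explicit formula and discusses the limitations. The theorems are proved in the Appendix.

## 2 The functional framework

A ball is a pair $x=(c_x,r_x)$ of a centre and a radius. We choose the unit of length so that all radii are at most $1$. Let

$$N(x)=\{y:|c_x-c_y|<r_x+r_y\}$$

be the set of balls that overlap $x$. We say that $x$ *fits* a configuration $\omega$ if $\omega\cap N(x)=\emptyset$. For two balls with radii $R_1,R_2$ and centres at distance $d$, the *gap* is $g=d-R_1-R_2$.

Each model is specified by a finite measure $z$ on $(0,1]$, the activity. We also write $z(dx)$ for $dc\,z(dr)$.

* *Matérn I.* Take a Poisson process with intensity $z(dx)$ and delete every ball that overlaps another.
* *Matérn II.* Give the balls of this process independent uniform birth times in $[0,1]$, and delete every ball that overlaps an earlier one of the Poisson process.
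* *Equilibrium.* The process $\omega$ is stationary and isotropic, and for all measurable $F\ge0$

$$\mathbb E\sum_{x\in\omega}F(x,\omega\setminus x)=\int\mathbb E\big[F(x,\omega)1\{x\text{ fits }\omega\}\big]z(dx).\tag{2}$$

Equation (2) is equivalent to the following description (Nguyen and Zessin (1979)). Given the balls outside a bounded set, those inside form a Poisson process conditioned on the absence of overlaps.

In all three models $\rho$ and $z$ are equivalent measures. The second factorial moment measure has the form

$$1\{g\ge0\}\,\gamma(R_1,R_2,g)\,\rho(dR_1)\rho(dR_2)\,dc_1dc_2,$$

with a continuous pair correlation function $\gamma$. For a set $E$ of balls put $v(E)=\mathbb P(\omega\cap E=\emptyset)$, and write $v[x_1,\dots,x_k]=v(\bigcup_iN(x_i))$. In equilibrium, (2) gives

$$\rho(dr)=v[(0,r)]\,z(dr),\qquad \gamma=\frac{v[x_1,x_2]}{v[x_1]\,v[x_2]}.\tag{3}$$

We first recover $\gamma$ from the section. Let $p_i\in\mathbb R^2$ and $X_i$ be the centres and squared radii of the profiles, and put $X_{ij}=(X_i,X_j,|p_i-p_j|^2)$. If two balls have centres at heights $u=(u_1,u_2)$ above the plane, then

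$$Y:=(R_1^2,R_2^2,d^2)=X_{12}+Q(u),\qquad Q(u)=(u_1^2,\,u_2^2,\,(u_1-u_2)^2).$$

Squaring thus turns the problem for pairs into a convolution, as it does for single balls. Define

$$\mathcal IH(Y)=\int_{\mathbb R^2}H(Y-Q(u))\,du,\qquad \Delta(\xi)=\xi_1\xi_2+\xi_1\xi_3+\xi_2\xi_3,\qquad \Box=\Delta(\partial_1,\partial_2,\partial_3).$$

The operator $\mathcal I$ is a fractional integral of the kind introduced by Gårding (1947).

**Lemma 2.1** *Let $W\subset\mathbb R^2$ be a bounded Borel set.*

*(a) For $H\in C_c^\infty((a^2,\infty))$ put $H^*(X)=\pi^{-1}\int_{\mathbb R}H'(X-u^2)\,du$. Then*

$$\mathbb E\sum_{p_i\in W}H^*(X_i)=|W|\int H(R^2)\rho(dR).$$

*(b) For $H\in C_c^\infty((a^2,\infty)^2\times(0,\infty))$ put $H^*=\pi^{-3}\mathcal I\Box H$. Then*

$$\mathbb E\sum_{i\ne j,\ p_i\in W}H^*(X_{ij})=|W|\iiint_{g\ge0}H(Y)\,\gamma\,\rho(dR_1)\rho(dR_2)\,dY_3,$$

*and $\|H^*\|_{L^2([0,36]^3)}\le C(\|H\|_2+\|\nabla H\|_2)$.*

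*Both sums involve visible profiles only.*

**Proof:** In (a), polar coordinates give $\int H^*(R^2-u^2)\,du=H(R^2)$.

In (b), the area element for $p_j$ is $\pi\,dX_3$, so the expectation is the stated integral with $\pi\mathcal IH^*$ in place of $H$. Under the Laplace transform, $\Box$ multiplies by $\Delta(t)$, and $\mathcal I$ multiplies by the Gaussian integral $\int e^{-t\cdot Q(u)}du=\pi\Delta(t)^{-1/2}$. Hence $\mathcal I^2\Box H=\pi^2H$. The norm bound is Plancherel's identity on $\operatorname{Re}t=(1,1,1)$, where $|\Delta(t)|^{1/2}\le|t|$.

The last assertion holds because $u^2$ and the coordinates of $Q(u)$ are nonnegative. ■

The visible profiles therefore determine $\rho$ on $(a,T]$. They also determine $\gamma(R_1,R_2,\cdot)$ for all $R_1,R_2>a$ in the support of $\rho$. Fix a nonnegative $\chi\in C_c^\infty((\max(a,1/2),2))$ and define the *gap function*

$$G(g)=\iint\gamma(R_1,R_2,g)\,\chi(R_1)\chi(R_2)\,\rho(dR_1)\rho(dR_2),\qquad 0<g<3.$$

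For $\phi\in C_c^\infty(0,3)$, Lemma 2.1(b) gives an unbiased estimator of $\int\phi G$ on taking

$$H(Y)=\chi(R_1)\chi(R_2)\phi(g)/(2d).\tag{4}$$

Only pairs with $|p_i-p_j|\le6$ contribute to it.

We next describe how small balls enter $\gamma$. Put $A=R_1+r$ and $B=R_2+r$. The centres of the balls of radius $r$ that overlap both $x_1$ and $x_2$ fill a lens of volume

$$\ell=\frac{\pi\{d^2-(R_1-R_2)^2\}}{4d}(2r-g)_+^2+\frac\pi6(2r-g)_+^3.\tag{5}$$

For $g<2r$ we have $\partial_g\ell=-\pi A^2+\pi(d^2+A^2-B^2)^2/(4d^2)$. In the sense of distributions, therefore,

$$\partial_g^3\ell=-\frac{2\pi AB}{A+B}\,\delta_{2r}+\frac\pi2\Big\{1+\frac{3(A^2-B^2)^2}{d^4}\Big\}1\{g<2r\}.\tag{6}$$

Given a probability measure $\mu$ on $[1/2,1]$ and a complex measure $\nu$ on $(0,1]$, let

$$L\nu=\iiint\partial_g^3\ell\;\nu(dr)\mu(dR_1)\mu(dR_2).$$

Write $\|\cdot\|_1$ for total variation, and identify absolutely continuous measures with their densities. For a parameter $\tau\ge0$ put

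$$\|\nu\|_*=\|\nu\|_1+\tau\|\nu\|_2,$$

the second term being absent when $\tau=0$.

By (6), $L$ is a Volterra operator of the second kind. The coefficient of $\delta_{2r}$ is at least $\pi/2$ in absolute value, and the kernel is bounded. Gronwall's lemma, applied to $r\mapsto|\nu|((r,1])$, gives $\|\nu\|_1\le C\|L\nu\|_1$. Inserting this bound in the integral term gives the same estimate in $L^2$. Thus

$$\|\nu\|_*\le C_1\|L\nu\|_*,\tag{7}$$

with an absolute constant $C_1$. Note that $L\nu$ is carried by $(0,2]$.

## 3 Identifiability and estimation

We say that a quantity is *identifiable* in a class of systems if it is the same for any two members whose visible profiles have the same first and second moment measures. In the first theorem $F_3$ is an arbitrary distribution with bounded support.

**Theorem 3.1** *Consider systems with $a<T<\infty$.*

*(i) Among Matérn I systems, and among Matérn II systems, of any intensity, $N_V$ and $F_3$ are identifiable.*

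*(ii) There is an absolute constant $c_0>0$ such that $N_V$ and $F_3$ are identifiable among equilibrium systems with $N_VT^3\le c_0$.*

*(iii) Among equilibrium systems of any density, the set of atoms of $F_3$ is identifiable.*

The constant $c_0$ does not depend on $a$. So it is enough that the very largest spheres can be seen. By (iii), all the radii in a finite equilibrium mixture can be located, however dense the mixture is.

We turn to estimation. We observe the centres and radii of the visible profiles with centres in $W_n=[0,\sqrt n]^2$. Fix $b$ with $\max(a,1/2)<b<1$. Let $\mathcal F(s,M,\kappa)$ be the class of equilibrium systems with radii in $(0,1]$ such that

$$N_V\le c_0,\qquad\rho([b,1])\ge\kappa,\qquad\|f_3\|_{C^s[0,\infty)}\le M.$$

Here $f_3$ is the density of $F_3$, extended by zero, and $C^s$ is the Hölder space. In this class the expected number of visible profiles is of order $n$.

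Take $\chi=1$ on $[b,1]$. Choose $K\in C_c^\infty(0,1)$ with $\int K=1$, $\int t^jK(t)dt=0$ for $1\le j\le s$, and $\int|K|\le2$. Such a kernel is obtained from a density concentrated near $0$ by a small correction of its moments. Put

$$K_hF(t)=\int K(u)F(t+hu)\,du,\qquad 0<t<2.$$

Let $W_n'$ be $W_n$ with a border of width $6$ removed. Divided by $|W_n'|$, the sums of Lemma 2.1 over $W_n'$ give unbiased estimators $\hat S_1(t)$ and $\hat S_2(t)$ of the values at $t$ of

$$S_1(\rho)=K_h(\chi\rho)\quad\text{and}\quad S_2(\rho)=K_hG'''.$$

For the first, use $H(R^2)=\chi(R)h^{-1}K((R-t)/h)$. For the second, use (4) with $\phi(g)=-h^{-4}K'''((g-t)/h)$.

Let $\hat\rho$ minimize, to within $1/n$,

$$\|\hat S_1-S_1(\rho')\|_{L^2(0,2)}+\|\hat S_2-S_2(\rho')\|_{L^2(0,2)}\tag{8}$$

over the intensities $\rho'$ of the systems in $\mathcal F(s,M,\kappa)$. By separability the search can be confined to a fixed countable subclass, which makes $\hat\rho$ measurable. Finally put $\hat N_V=\|\hat\rho\|_1$ and $\hat f_3=\hat\rho/\hat N_V$.

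**Theorem 3.2** *Let $s,M,\kappa>0$ and $h=n^{-1/(2s+9)}$. Then, for all large $n$,*

$$\sup_{\mathcal F(s,M,\kappa)}\Big[\mathbb E\|\hat f_3-f_3\|_2^2+\mathbb E(\hat N_V-N_V)^2\Big]^{1/2}\le Cn^{-s/(2s+9)},$$

*where $C$ does not depend on $n$.*

The exponent corresponds to a degree of ill-posedness equal to $4$. Three derivatives are lost in (6), and one in the unfolding of pairs. The estimator ignores triples and larger groups of profiles. The next result shows that, for smooth densities, these cannot improve the rate.

**Theorem 3.3** *Let $s>5/2$. There are $M_0,\kappa_0,c>0$ such that, for $M\ge M_0$, $\kappa\le\kappa_0$ and all large $n$,*

$$\inf_{\tilde f}\sup_{\mathcal F(s,M,\kappa)}\Big[\mathbb E\|\tilde f-f_3\|_{L^2(0,a)}^2\Big]^{1/2}\ge cn^{-s/(2s+9)}.$$

*The infimum is over all estimators based on the centres and radii of the visible profiles in $W_n$.*

## 4 An explicit formula and some limitations

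For two balls of the same radius $R$, formula (5) gives $\partial_g^2\ell=\frac\pi2(2R+g)1\{g<2r\}$. In a dilute equilibrium system it follows that, for $T/2\le R\le T$ and $0<g<2T$,

$$N_V\{1-F_3(g/2)\}=\frac{2}{\pi(2R+g)}\,\partial_g^2\gamma(R,R,g)+O(N_V^2T^3),\tag{9}$$

where the second derivative is taken from the right. Indeed, let $T=1$. The function $\gamma-1-\int\ell\,d\rho$ is $O(N_V^2)$ by the expansion (11) below. Its third derivative has total variation $O(N_V^2)$ by Lemma 5.3 with $\rho'=0$. Hence its second derivative is $O(N_V^2)$.

To first order, then, the curvature of the pair correlation at gap $g$ counts the balls that are too wide to pass through the gap. At contact it counts all balls, visible or not.

The results have the following limitations.

* The type of model is assumed known, and it matters. At low intensity, $\gamma-1$ in the Matérn II model is one third of its equilibrium value.
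* We have not computed $c_0$, and the proof would give a small value. Full identifiability for dense equilibrium systems remains open.
* Sections are ideal planes, measurements are exact, and the estimator uses $s$, $M$ and $\kappa$.
* We do not prove that the rate is optimal for $s\le5/2$.

## 5 Appendix

Throughout, $C$ and $c$ denote positive constants that may change from line to line. A set of balls is called bounded if its set of centres is bounded, and distances between such sets refer to the centres. We begin with three auxiliary results.

Let $z$ be a complex measure on $(0,1]$. For a bounded set of balls $\Lambda$ put

$$\Xi(\Lambda)=\sum_{k\ge0}\frac1{k!}\int_{\Lambda^k}1\{x_1,\dots,x_k\text{ disjoint}\}\,dz^k,\qquad \varphi_k=\frac1{k!}\sum_{\mathcal G}\prod_{\{i,j\}\in\mathcal G}\big(-1\{x_j\in N(x_i)\}\big),$$

where $\mathcal G$ runs over the connected graphs on $\{1,\dots,k\}$. Suppose that $\|z\|_1\le z_*:=3/(64\pi e)$, so that $2e|z|(N(x))\le1$ for all $x$. We apply Theorem 1 of Ueltschi (2004), with constant weight function $1$, to $z$ and to $2|z|$. It gives $\Xi(\Lambda)=\exp\sum_{k\ge1}\int_{\Lambda^k}\varphi_k\,dz^k$ and

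$$\sup_{x_1}\sum_{k\ge1}k\,2^{k-1}\int|\varphi_k|\;|z|(dx_2)\cdots|z|(dx_k)\le e.\tag{10}$$

For such $z$ and bounded $E$ we define

$$v(E)=\exp\Big(-\sum_{k\ge1}\int\varphi_k\,1\{\text{some }x_i\in E\}\,dz^k\Big).\tag{11}$$

Then $|\log v(E)|\le e|z|(E)$, and $v(E)$ is analytic in $z$. Let $v^\Lambda(E)=\Xi(\Lambda\setminus E)/\Xi(\Lambda)$, which is (11) with $z$ restricted to $\Lambda$.

If $\varphi_k\ne0$, the centres are within $2(k-1)$ of each other. So (10) gives

$$|\log v(E)-\log v^\Lambda(E)|\le e|z|(E)\,2^{-\operatorname{dist}(E,\Lambda^c)/2},\tag{12}$$

$$|\log v(E\cup E')-\log v(E)-\log v(E')|\le e|z|(E)\,2^{-\operatorname{dist}(E,E')/2}.\tag{13}$$

The bound (13) also holds for $v^\Lambda$.

For $z\ge0$ of any size, iterating (2) shows that the restriction of an equilibrium system to a bounded set $E$ has density

$$1\{x_1,\dots,x_k\text{ disjoint}\}\;v\big(E\cup N(x_1)\cup\dots\cup N(x_k)\big)\tag{14}$$

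with respect to $\sum_kz^k/k!$, where $v$ is its void probability. The same is true in finite volume.

If moreover $\|z\|_1\le z_*$, then by (12) and (14) the finite-volume systems converge locally, uniformly in the boundary condition. So there is exactly one equilibrium system with activity $z$, and its void probabilities are given by (11). For complex $z$ we define $\rho$ and $\gamma$ by (3).

**Lemma 5.1** *(a) Let $v$ be the void probability of an equilibrium system, or be given by (11). For $E,E'$ inside a fixed bounded set, $|v(E')-v(E)|\le C|z|(E\triangle E')$ and*

$$v(E')-v(E)=-\int(1_{E'}-1_E)(y)\,v(E\cup N(y))\,z(dy)+O\big(|z|(E\triangle E')^2\big).$$

*The constants are uniform over $\|z\|_1\le z_*$.*

*(b) Let $z\ge0$ and $\|z\|_1\le z_*$, in finite or infinite volume. Let $F_i$, $i\in\mathbb Z^3$, be finitely many random variables, each depending only on the balls within a fixed distance of $i$. Then*

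$$\operatorname{Var}\sum_iF_i\le C\sum_i\mathbb EF_i^2.$$

**Proof:** (a) Put $E_1=E\cup E'$. Then

$$v(E)=\sum_{k\ge0}\frac1{k!}\int_{(E_1\setminus E)^k}1\{\text{disjoint}\}\,v\big(E_1\cup N(x_1)\cup\dots\cup N(x_k)\big)\,dz^k.$$

For a system this follows from (14). For complex $z$ it follows by splitting the integrals in $\Xi(\Lambda\setminus E)$ and letting $\Lambda$ grow. Subtracting the same identity for $E'$ gives the first bound. It also gives the expansion, with $E_1\cup N(y)$ in place of $E\cup N(y)$. The first bound allows us to replace $E_1$ by $E$.

(b) Let $i$ and $j$ be far apart. By (13) and (14), the joint density of the two local configurations is the product of the marginal densities times $1+O(2^{-|i-j|/2})$. Together with the Cauchy–Schwarz inequality for nearby indices, this gives

$$|\operatorname{Cov}(F_i,F_j)|\le C2^{-|i-j|/2}(\mathbb EF_i^2\,\mathbb EF_j^2)^{1/2}.$$

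Summing over $i,j$ proves the claim. ■

A bounded region holds only boundedly many disjoint balls of radius at least $1/2$. So (b) has the following consequence. A sum of local terms, indexed by such balls or by neighbouring pairs of them, has variance at most $C$ times the expected sum of the squared terms.

The next lemma shows that many-body effects are no rougher than the lens (5). Its starting point is the Yvon–Born–Green identity of liquid theory (see Hansen and McDonald (2013)).

**Lemma 5.2** *Let $v$ be as in Lemma 5.1(a). Let $R_1,R_2\in[1/2,1]$ and $V(g)=v[x_1,x_2]$. Then, as a measure on $(0,3)$,*

$$V'''=\int\Big\{-\frac{2\pi AB}{A+B}\,U_r\,\delta_{2r}+\beta_r(g)\,dg\Big\}z(dr),\qquad|\beta_r(g)|\le C\big(1+|2r-g|^{-1/2}\big).$$

*Here $U_r=v[x_1,x_2,y]$ for the configuration in which $g=2r$ and the ball $y$ of radius $r$ touches both $x_1$ and $x_2$. In particular, if $\|z\|_1\le z_*$, then $\|V'''\|_*\le C\|z\|_*$ with an absolute constant $C$.*

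**Proof:** Let $x=(c,R)$ with $R\ge1/2$. Let $E$ be a union of at most two sets $N(y_i)$, with $1/4\le|c_{y_i}-c|\le10$. Move $x$ with unit velocity $\mathbf e$. By Lemma 5.1(a) and dominated convergence, the derivative of $v(E\cup N(x))$ is

$$-\int z(dr)\,(R+r)^2\int_{S^2}(\vartheta\cdot\mathbf e)\,1\{y\notin E\}\,v\big(E\cup N(x)\cup N(y)\big)\,d\vartheta,\tag{15}$$

where $y=(c+(R+r)\vartheta,r)$. We have used that spheres with different centres meet in a set of zero area.

The set $\{\vartheta:y\in N(y_i)\}$ is a spherical cap whose axis and height are Lipschitz functions of $c$. Its indicator is therefore Lipschitz in $c$ with values in $L^1(S^2)$. Hence (15) is bounded and Lipschitz in $c$.

Now put $x_1$ at the origin and $x_2$ at $d\mathbf e$, and fix $r$. Let $U(g,t)=v[x_1,x_2,y]$, where $y=(A\vartheta,r)$ and $\vartheta\cdot\mathbf e=t$. By isotropy this is well defined. The ball $y$ avoids $x_2$ exactly when

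$$t\le t_0(g):=\frac{d^2+A^2-B^2}{2dA}.$$

Note that

$$1-t_0=\frac{(2r-g)(2R_2+g)}{2dA},\qquad1+t_0=\frac{(2R_1+g)(d+A+B)}{2dA}.\tag{16}$$

Applying (15) to $x_1$, moved in the direction $-\mathbf e$, we obtain

$$V'(g)=2\pi\int A^2\,\Phi_r(g)\,z(dr),\qquad\Phi_r(g)=\int_{-1}^{\min(1,t_0)}t\,U(g,t)\,dt.$$

Applying (15) to $x_2$ shows that $\partial_gU$ is bounded and Lipschitz in $g$ on a neighbourhood of the domain of integration. Thus $\Phi_r$ is Lipschitz, and

$$\Phi_r'(g)=1\{g<2r\}\,t_0t_0'\,U(g,t_0)+\int_{-1}^{\min(1,t_0)}t\,\partial_gU(g,t)\,dt.$$

The second term is Lipschitz in $g$. In the first term, $U$ is Lipschitz in the centres of the three balls. By (16), the centre of $y$ moves with speed

$$A|t_0'|(1-t_0^2)^{-1/2}\le C(2r-g)^{-1/2}.$$

So the first term is absolutely continuous on $g<2r$, with a derivative of this order. At $g=2r$ it drops to zero from the value $BU_r/\{A(A+B)\}$.

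Integration against $2\pi A^2z(dr)$ gives the formula. The norm bound follows from Young's inequality. ■

For a probability measure $\mu$ on $[1/2,1]$ put $\Gamma(z)=\iint\partial_g^3\gamma\;\mu(dR_1)\mu(dR_2)$.

**Lemma 5.3** *There are absolute constants $\eta_0,C_2>0$ with the following property. If two equilibrium systems satisfy $\|\rho\|_*,\|\rho'\|_*\le\eta\le\eta_0$, then $z\le2\rho$, $z'\le2\rho'$, $\|z-z'\|_*\le2\|\rho-\rho'\|_*$, and*

$$\|\Gamma(z)-\Gamma(z')-L(\rho-\rho')\|_*\le C_2\,\eta\,\|\rho-\rho'\|_*.$$

**Proof:** Markov's inequality gives $v[x]\ge1-32\pi N_V/3\ge1/2$. Hence $z\le2\rho$, and (11) applies.

Consider the maps $z\mapsto\Gamma(z)-L\rho$ and $z\mapsto\rho-z$ on the complex ball $\|z\|_*\le z_*$. Denote either of them by $\mathcal R$. By Lemma 5.2, $\|\mathcal R(z)\|_*\le C$ on this ball. When integrated against a test function, $\mathcal R$ is analytic along complex lines.

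The term $k=1$ of (11) shows that $\gamma=1+\int\ell\,dz+O(\|z\|_1^2)$, and $v[x]=1+O(\|z\|_1)$. So $\mathcal R$ and its derivative vanish at $0$.

Both parts of the norm can be computed by duality with test functions. Schwarz's lemma therefore gives $\|\mathcal R(z)\|_*\le C\|z\|_*^2$. Now apply Cauchy's inequality on discs of radius $\eta$ in the direction $z'-z$, centred on the segment $[z,z']$. This gives

$$\|\mathcal R(z)-\mathcal R(z')\|_*\le C\eta\|z-z'\|_*.$$

For the second map, and small $\eta_0$, it follows that $\|z-z'\|_*\le2\|\rho-\rho'\|_*$. The first map then gives the last assertion. ■

From now on we fix

$$c_0=\min\{\eta_0/2,\ z_*/32,\ (8C_1C_2)^{-1}\}.$$

**Proof of Theorem 3.1:** By Lemma 2.1, the restriction of $\rho$ to $(a,\infty)$ is identifiable, and hence so is $T$. Rescale so that $T=1$, and choose $\chi$ with $\chi(1)>0$. Then $m=\int\chi\,d\rho>0$, $\mu=\chi\rho/m$, $G$ and $\gamma(1,1,\cdot)$ are identifiable.

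(i) Put $\lambda(r)=z(N((0,r)))$. Let $l(g)=\int\ell\,dz$ with $R_1=R_2=1$, which is $z(N(x_1)\cap N(x_2))$. By (7), applied with $\delta_1$ as the mixing measure, $l$ determines $z$. So it suffices to identify $l$.

In the first model, Poisson void probabilities give $\gamma(1,1,g)=e^{l(g)}$, and we are done.

In the second model, write $\lambda=\lambda(1)$. A ball of radius $r$ born at time $t$ is kept with probability $e^{-t\lambda(r)}$. Two disjoint unit balls born at $t_1,t_2$ are both kept with probability $\exp\{-\lambda(t_1+t_2)+l(g)\min(t_1,t_2)\}$. Hence

$$\rho(dr)=\frac{1-e^{-\lambda(r)}}{\lambda(r)}z(dr),\qquad\gamma(1,1,g)=\mathbb E\,e^{l(g)\min(t_1,t_2)},\tag{17}$$

where $t_1,t_2$ are now independent with density proportional to $e^{-\lambda t}$ on $[0,1]$.

As $g\uparrow2$, we have $0<l(g)\to0$, and only radii in $(g/2,1]$ contribute. These radii eventually exceed $a$. So the following limit is identifiable:

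$$\lim_{g\uparrow2}\frac{\gamma(1,1,g)-1}{\int\ell\,d\rho}=\frac{\lambda}{1-e^{-\lambda}}\int_0^1\Big(\frac{e^{-\lambda t}-e^{-\lambda}}{1-e^{-\lambda}}\Big)^2dt=\int_0^1\frac{x^2\,dx}{x+(1-x)e^{-\lambda}}.$$

The last integral is strictly increasing in $\lambda$, so $\lambda$ is identifiable. For known $\lambda$, the expectation in (17) is strictly increasing in $l(g)$. Thus $l$ is identifiable.

(ii) The measure $\Gamma(z)=G'''/m^2$ is identifiable. For two systems with the same data, (7) and Lemma 5.3 with $\tau=0$ give

$$\|\rho-\rho'\|_1\le C_1C_2c_0\|\rho-\rho'\|_1.$$

Hence $\rho=\rho'$.

(iii) Integrating (14) gives $1\le e^{z(E)}v(E)$, so all void probabilities of bounded sets are positive. By Lemma 5.2, $G'''$ has an atom at $2r$ if and only if $z$ has one at $r$. By (3), $z$ and $F_3$ have the same atoms. ■

**Proof of Theorem 3.2:** We first bound the variances. For $\hat S_1(t)$ we have $|H^*|\le Ch^{-2}$, so Lemma 5.1(b) gives $\operatorname{Var}\hat S_1(t)\le C/(nh^4)$.

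Since $z\le2\rho$ is bounded, the intensity of the vectors $X_{ij}$ per unit area has a bounded Lebesgue density on $\{X_1,X_2\ge1/4\}$. The function $H$ used for $\hat S_2(t)$ satisfies $\|H\|_2^2+\|\nabla H\|_2^2\le Ch^{-9}$. Lemmas 2.1(b) and 5.1(b) give $\operatorname{Var}\hat S_2(t)\le C/(nh^9)$.

Let $e_n$ be the value of (8) at the true $\rho$, plus $1/n$. Then $\mathbb Ee_n^2\le C/(nh^9)=Ch^{2s}$.

Put $\nu=\hat\rho-\rho$. Let $\hat z$ and $\hat G$ be the activity and gap function of the fitted system. By the definition of $\hat\rho$,

$$\|K_h(\chi\nu)\|_2+\|K_h(\hat G'''-G''')\|_2\le2e_n.$$

Since $\chi\nu$ is bounded in $C^s$, we get $\|\chi\nu\|_2\le2e_n+Ch^s$.

Define $\Gamma$ and $L$ with the true $\mu=\chi\rho/m$, where $m=\int\chi\,d\rho\ge\kappa$. Take $\tau=1/M$, so that $\|\rho\|_*,\|\hat\rho\|_*\le2c_0$. We have $G'''=m^2\Gamma(z)$, and Lemma 5.2 gives $\|\hat G'''-m^2\Gamma(\hat z)\|_2\le C\|\chi\nu\|_1$. Therefore

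$$\|K_h\{\Gamma(\hat z)-\Gamma(z)\}\|_*\le C(e_n+h^s).$$

The coefficients in (6) are smooth, so $L\nu$ is bounded in $C^s[0,3]$ and $\|K_hL\nu-L\nu\|_*\le Ch^s$. The operator $K_h$ has norm at most $2$. By (7) and Lemma 5.3,

$$\|\nu\|_*\le C_1\|K_hL\nu\|_*+Ch^s\le C(e_n+h^s)+4C_1C_2c_0\|\nu\|_*.$$

The last coefficient is at most $1/2$, so $\mathbb E\|\nu\|_*^2\le Ch^{2s}$. Since $N_V,\hat N_V\ge\kappa$, the theorem follows. ■

**Proof of Theorem 3.3:** We use Assouad's lemma. The main task is to show that a perturbation of the small radii is smoothed four times on its way to the visible profiles. Let $h=n^{-1/(2s+9)}$.

*Step 1. The hypotheses.* Fix an integer $m>\max(s,6)$. Let $z_0(r)$ be proportional to $\{(r-\frac12)(1-r)\}_+^m$, with total mass $c_0/2$. Let $\psi_0\ge0$ be smooth, compactly supported in $(0,\min(a,1/20))$, and equal to $2$ on a closed interval $I$. Let $\psi\ne0$ be the seventh derivative of a function in $C_c^\infty(0,1)$, with $|\psi|\le1$.

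Choose disjoint intervals $[r_k,r_k+h]\subset I$, their number being of order $1/h$. Put $\psi_k(r)=\psi((r-r_k)/h)$ and

$$z_\theta=z_0+\varepsilon h^s\Big(\psi_0+\sum_{k\ge1}\theta_k\psi_k\Big),\qquad\theta_k\in[0,1].$$

The constant $\varepsilon\le1$ is chosen at the end, and the other constants do not depend on it. We call a ball *large* if its radius exceeds $1/2$, and *small* otherwise. All radii are now bounded below, so bounded regions contain boundedly many balls.

The functions $z_\theta$ are bounded in $C^s$. To pass to $\rho_\theta$, we use the scaling relation

$$v_z[(0,tr)]=v_{z^t}[(0,r)],\qquad z^t(r')=t^4z(tr').$$

On $[1,2]$ the map $t\mapsto z_\theta^t$ is bounded in $C^s$ with values in $L^1$, and $\|z_\theta^t\|_1\le z_*/2$. On this ball of $L^1$ the analytic function (11) has bounded derivatives of all orders. So $r\mapsto v_{z_\theta}[(0,r)]$ is bounded in $C^s$ on each compact subinterval of $(0,1]$. Hence, for large $n$, all these systems lie in $\mathcal F(s,M_0,\kappa_0)$ for suitable $M_0,\kappa_0$.

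The radius density is $f_\theta=z_\theta\,v_{z_\theta}[(0,\cdot)]/\|\rho_\theta\|_1$. The factor multiplying $z_\theta$ is bounded below, and is Lipschitz in $z_\theta\in L^1$. Since $z_\theta\le3h^s$ on $I$, we get for large $n$

$$\|f_\theta-f_{\theta'}\|_{L^2(I)}^2\ge c\|z_\theta-z_{\theta'}\|_2^2\ge c\,\varepsilon^2h^{2s+1}\sum_k(\theta_k-\theta_k')^2.\tag{18}$$

*Step 2. Reduction to a covariance bound.* Put $l_n=\log^2n$ and

$$D_n=[-l_n,\sqrt n+l_n]^2\times[-l_n,l_n].$$

Let $D_n^+$ be this box enlarged by $3$ on every side. Confine the centres of large balls to $D_n$ and those of small balls to $D_n^+$. By (12) and (14), this changes the law of the data by $O(n2^{-l_n/2})=o(1)$ in total variation. We work in this finite system from now on. Equation (2) holds in it, with the restricted activity.

For a random variable $S$ put

$$[S]=\sup_F|\operatorname{Cov}_\theta(F,S)|,$$

where $F$ ranges over the functions of all the visible profiles with $|F|\le1$. This is a seminorm, and $[S]^2\le\operatorname{Var}S$. Write $S\sim S'$ if $[S-S']=0$.

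Differentiating the finite-volume density gives

$$\frac{\partial}{\partial\theta_k}\mathbb E_\theta F=\varepsilon h^s\operatorname{Cov}_\theta(F,S),\qquad S=\sum_{x\in\omega}\frac{\psi_k(r_x)}{z_\theta(r_x)}.$$

We shall prove that, uniformly in $\theta$ and $k$,

$$[S]^2\le Cnh^9.\tag{19}$$

Granting this, neighbouring vertices of the cube give laws of the data at total variation distance at most $C\varepsilon+o(1)$. This is below $1/2$ for small $\varepsilon$. By (18) and Assouad's lemma (Tsybakov (2009), Theorem 2.12), the minimax squared risk is then at least $c\varepsilon^2h^{2s}$, as claimed.

*Step 3. Reduction to pairs of large balls.* Let $Z^r$ be the union of the balls of $\omega$ with their radii increased by $r$. Let $Z_0^r$ be the same union over the large balls only. Adding a small ball does not alter the visible profiles, so (2) gives

$$S\sim\int\psi_k(r)\,|D_n^+\setminus Z^r|\,dr.$$

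For $r\le1/20$, no three of the enlarged large balls have a common point, as is well known in depletion theory (Gast et al. (1983)). Otherwise there would be three points at mutual distance at least $1$ in a ball of radius $1/2+r<1/\sqrt3$. Hence

$$|D_n^+\setminus Z^r|=|D_n^+|-\sum_{x\text{ large}}\frac{4\pi}3(r_x+r)^3+\sum_{\{x,y\}\text{ large}}\ell\;-\;|(D_n^+\cap Z^r)\setminus Z_0^r|.$$

The first two terms are polynomials in $r$ of degree at most three, and $\psi_k$ annihilates them.

In the last term, share each point equally among the enlarged small balls that cover it. The term becomes $\sum_{y\text{ small}}\Theta(y,\omega\setminus y,r)$. The share $\Theta$ is local. It is also Lipschitz in $r$, since a change of $r$ affects only boundedly many thin shells. Thus $|\int\psi_k\Theta\,dr|\le Ch^2$.

By (2) again, the contribution of this term is equivalent to

$$-\int_{y\text{ small}}1\{y\text{ fits }\omega\}\int\psi_k(r)\,\Theta(y,\omega,r)\,dr\;z_\theta(dy).$$

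This is a sum of $O(nl_n)$ local terms of size $O(h^{s+2})$. By Lemma 5.1(b) its variance is $O(nl_nh^{2s+4})=o(nh^9)$. This is the only place where $s>5/2$ is used.

By (5), $\int\psi_k\ell\,dr$ is a sum of two terms, of the forms $h^3q$ and $h^4q$, where

$$q(x,y)=\beta(R_1,R_2,d)\,\Psi\big((g-2r_k)/h\big).$$

In each term $\beta$ is smooth and symmetric in the radii, and $\Psi$ is the third derivative of a function in $C_c^\infty(\mathbb R)$. So (19) will follow from

$$\Big[\sum_{\{x,y\}\text{ large}}q(x,y)\Big]^2\le Cnh^3.\tag{20}$$

*Step 4. Pairs with an invisible member.* Call a ball invisible if it has no visible profile. For $y=(c,R)$ with $c$ at height $c_3$, this means $R\le(a^2+c_3^2)^{1/2}$.

Write the part of (20) coming from such pairs as $\sum_x\iota(x)\sum_{y\text{ invisible}}q(x,y)$. Here $\iota(x)=1$ if $x$ is visible, and $\iota(x)=1/2$ otherwise. By (2), applied to $y$, this is equivalent to $\sum_x\iota(x)q^*(x,\omega)$, where

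$$q^*(x,\omega)=\int_{D_n}dc\int_{R\le R_{\max}(c)}q(x,(c,R))\,z_0(R)\,dR,$$

$$R_{\max}(c)=\min\Big\{(a^2+c_3^2)^{1/2},\ \min_{x'\in\omega}\big(|c-c_{x'}|-r_{x'}\big)\Big\}.$$

The integrand vanishes unless $R$ is within $Ch$ of $R^*(c)=|c-c_x|-r_x-2r_k$. If $|R_{\max}-R^*|>Ch$, the inner integral is either empty or complete. It is then $O(h^2)$, because $\int\Psi=0$. Otherwise it is $O(h)$.

We claim that the relevant $c$ with $|R_{\max}-R^*|\le Ch$ form a set of volume $O(h)$. There are three cases.

* Suppose the minimum is $(a^2+c_3^2)^{1/2}$. Then, for fixed $c_3$, the point $c$ lies in an annulus or disc of area $O(h)$.
* The minimum cannot be attained at $x'=x$, since then $R_{\max}-R^*=2r_k$.
* Suppose it is attained at one of the boundedly many neighbours $x'\ne x$. Put $d_1=|c-c_x|$ and $d_2=|c-c_{x'}|$. Then $d_1-d_2$ lies in an interval of length $O(h)$. The volume element is $2\pi d_1d_2\,dd_1\,dd_2/|c_x-c_{x'}|$, and $|c_x-c_{x'}|\ge1/2$.

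This proves the claim, so $|q^*|\le Ch^2$. As $q^*$ is local, the variance of the sum is $O(nl_nh^4)=o(nh^3)$.

*Step 5. Visible pairs: averaging over the hidden heights.* Take a smooth partition of unity $(\zeta_j)_{j\ge1}$ on $(1/2,1)$. Let $\zeta_j$ be supported where the distance to the endpoints is of order $2^{-j}$, with $i$th derivative $O(2^{ij})$. Fix $j_1,j_2$. Put $q'=q\,\zeta_{j_1}(R_1)\zeta_{j_2}(R_2)$ and $\eta=c\,2^{-j_1-j_2}$, with $c$ small. We shall show that, summing over ordered visible pairs,

$$\Big[\sum q'(x,y)\Big]^2\le C\eta^{m-6}nh^3.\tag{21}$$

Since $m>6$, the square roots of these bounds are summable over $j_1,j_2$. So (21) completes the proof of (20).

Write $x(P,u)$ for the ball with profile $P=(p,X)$ and centre at height $u$. In these coordinates

$$z_0(dx)=w(X+u^2)\,dP\,du,\qquad w(Y)=z_0(\sqrt Y)/(2\sqrt Y).$$

As a set,

$$x(P,u)=\{(p',t):|p'-p|^2+t^2-2tu<X\}.$$

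The inequality is linear in $u$. So the heights at which $x(P,u)$ fits a given configuration form an interval.

Given $P_1,P_2$ and $\omega$, cut these two intervals by independent, uniformly shifted grids of mesh $\eta$. We call the resulting intervals *cells*. Cut each cell in two at an independent uniform point. Products of the pieces are rectangles in the plane of $u=(u_1,u_2)$. Each rectangle is described by a corner $\alpha$, whose coordinates are endpoints of cells, and by its signed side lengths $t=(t_1,t_2)$. Denote it by $\Pi(\alpha,t)$.

Call a rectangle *relevant* if $q'$ does not vanish identically on it. By the choice of $\eta$, the following hold throughout the closure of a relevant rectangle: the two balls are disjoint, their radii lie in $(1/2,1)$, and the weight $w(Y_1)w(Y_2)$ is of exact order $\eta^m$.

Replace $q'$ on each relevant rectangle by its weighted mean, and then average over the random cuts. Call the result $\bar q(x,y,\omega)$. It is a local function. A change of heights leaves the profiles unchanged, so (2), applied twice, gives

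$$\sum q'(x,y)\sim\sum\bar q\big(x,y,\omega\setminus\{x,y\}\big).$$

Put $\tilde q(Y)=\eta^{-m}q'\,w(Y_1)w(Y_2)$, a smooth compactly supported function on $\mathbb R^3$. By Lemma 5.1(b), Jensen's inequality and (2),

$$\Big[\sum q'\Big]^2\le C\eta^m\iint\mathbb E\sum_{\Pi(\alpha,t)\text{ relevant}}\frac1{|t_1t_2|}\Big(\int_{\Pi(\alpha,t)}\tilde q(X_{12}+Q(u))\,du\Big)^2dP_1dP_2.\tag{22}$$

*Step 6. Short cells are rare.* We claim that, uniformly in $P_1,P_2$, the parameters $(\alpha,t)$ of the relevant rectangles have intensity at most

$$C\eta^{-3}|t_1t_2|^{-1/2}\,d\alpha\,dt,\qquad|\alpha_i|\le1,\quad|t_i|\le\eta.\tag{23}$$

Fix heights $\alpha^0$ at which the balls $x_i=x(P_i,\alpha_i^0)$ are disjoint and have radii $R_i\in[1/2,1]$. Let $\delta>0$ and $\delta_0\le\min(\delta,\eta)$. Consider the event that there are cells $J_1,J_2$ with endpoints $\alpha_i$ satisfying $|\alpha_i-\alpha_i^0|\le\delta_0$, and with $|J_1|\le\delta$. We first show that its probability is at most

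$$C\eta^{-3}\delta\,\delta_0^2.\tag{24}$$

For a ball $y$, let $g_i(y)$ be its gap to $x_i$. Let $\vartheta(y)\in S^2$ be the direction from the centre of $x_1$ to that of $y$. Under $z_\theta(dy)$, each of

$$(g_1,\vartheta),\qquad g_2,\qquad(g_1,g_2,\vartheta)$$

has a bounded density where the gaps involved are at most $1/4$ in absolute value.

For the first two this is clear in polar coordinates. For the third, let $d_1,d_2$ be the distances from $c_y$ to the two centres, and use the coordinates $(r_y,d_1,\vartheta)$. Then $\partial g_1/\partial r_y=-1$, the difference $g_1-g_2$ does not depend on $r_y$, and

$$\frac{\partial(g_1-g_2)}{\partial d_1}=\frac{d^2-(d_1-d_2)^2}{2d_1d_2}.$$

This derivative is always nonnegative. In the region considered it is bounded below, because $d\ge R_1+R_2$ and $|d_1-d_2|\le|R_1-R_2|+1/2$. This proves the third bound.

Each endpoint of a cell is a grid point, or a height at which the moving ball touches some $y\in\omega$. The gap to $y$ is a $2$-Lipschitz function of the height. Suppose first that $\delta<\eta$, so that the ends of $J_1$ are not both grid points. The event then imposes the following conditions.

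* For each $i$, there is either a grid point within $\delta_0$ of $\alpha_i^0$, or a ball with $|g_i|\le2\delta_0$.
* For the other end of $J_1$, there is either a grid point within $2\delta$ of $\alpha_1^0$, or a ball with $|g_1|\le4\delta$.
* If one ball $y$ gives both ends of $J_1$, then $|\vartheta_3(y)+\alpha_1^0/R_1|\le C\delta$. This confines $\vartheta(y)$ to a band of area $O(\delta)$.

The third condition follows from Rolle's theorem. As a function of the height, the gap vanishes at both ends of $J_1$. Its second derivative is bounded, and its first derivative at $\alpha_1^0$ is $-\vartheta_3-\alpha_1^0/R_1$.

At most three distinct balls are involved. By (2), the factorial moment measures of $\omega$ are bounded by the products of $z_\theta$. The grids are independent of $\omega$ and of each other. So the density bounds give a factor $C\delta_0/\eta$ for each $\alpha_i$, and a factor $C\delta/\eta$ for the other end of $J_1$, whichever of the balls coincide. This proves (24) for $\delta<\eta$. For $\delta\ge\eta$ the first two factors suffice.

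The same bound holds with $J_2$ in place of $J_1$. Only boundedly many endpoints of cells lie within $\delta_0$ of $\alpha_i^0$. Letting $\delta_0\to0$, we see that the corners $\alpha$ under consideration with $|J_1|\le\delta_1$ and $|J_2|\le\delta_2$ have intensity at most $C\eta^{-3}(\delta_1\delta_2)^{1/2}d\alpha$.

Given the cells, $|t_1|$ and $|t_2|$ are independent, with densities

$$\frac{1\{|t_i|<|J_i|\}}{|J_i|}\le\int_{|t_i|}^\infty1\{|J_i|\le\delta_i\}\,\delta_i^{-2}\,d\delta_i.$$

Integrating over $\delta_1,\delta_2$ proves (23).

*Step 7. The fourth smoothing.* The quadratic form $u\mapsto\xi\cdot Q(u)$ has determinant $\Delta(\xi)$. Write $u=\alpha+u'$ and apply Plancherel's identity in $\alpha$. This gives

$$\int_{\mathbb R^2}\Big|\int_{\Pi(\alpha,t)}e^{i\xi\cdot Q(u)}du\Big|^2d\alpha=\frac{\pi^2|t_1t_2|}{|\Delta(\xi)|}.$$

The integral over $[-1,1]^2$ is also at most $4|t_1t_2|$.

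Insert (23) in (22). Integration over the position and direction of the pair in the plane gives a factor $Cn$. Plancherel's identity in $X_{12}\in\mathbb R^3$ then yields

$$\Big[\sum q'\Big]^2\le Cn\,\eta^{m-3}\int_{\mathbb R^3}\frac{|\widehat{\tilde q}(\xi)|^2}{1+|\Delta(\xi)|}\,d\xi.\tag{25}$$

We have $\tilde q=\tilde\beta(Y)\Psi((g-2r_k)/h)$, where the derivatives of $\tilde\beta$ of order $i\le3$ are $O(\eta^{-i})$. In particular $\|\tilde q\|_2\le Ch^{1/2}$. For $g=\sqrt{Y_3}-\sqrt{Y_1}-\sqrt{Y_2}$ we compute

$$\Delta(\nabla g)=\frac14\Big(\frac1{R_1R_2}-\frac1{R_1d}-\frac1{R_2d}\Big)=\frac{g}{4R_1R_2d}.$$

This is bounded below when $g$ is near $2r_k$.

Let $\Psi_1,\Psi_2,\Psi_3$ be the successive compactly supported primitives of $\Psi$, all evaluated at $(g-2r_k)/h$. With $\beta_1=\tilde\beta/\Delta(\nabla g)$,

$$\Box(h^2\beta_1\Psi_2)=\tilde q+h\beta_2\Psi_1+h^2(\Box\beta_1)\Psi_2,$$

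where $\beta_2$ involves at most one derivative of $\beta_1$. Treat the term $h\beta_2\Psi_1$ in the same way, using $\Psi_3$. We obtain

$$\tilde q=\Box q_1+q_2,\qquad\|q_1\|_2+\|q_2\|_2\le C\eta^{-3}h^{5/2}.$$

By the Cauchy–Schwarz inequality, the integral in (25) is at most

$$C\|\tilde q\|_2\big(\|q_1\|_2+\|q_2\|_2\big)\le C\eta^{-3}h^3.$$

This proves (21), and with it (20), (19) and the theorem. ■
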